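\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\Plin}{\mathcal{P}_{\mathrm{lin}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exactly Optimal Differentially Private Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest asymptotic mean squared error of policy evaluation under Gaussian or concentrated differential privacy, including the leading constant, for each instance and at every privacy level that allows consistent estimation. Two algorithms attain it: a clipped score method for parametric models, and a model-free temporal-difference method for linear value functions on general state spaces. The lower bound comes from a private Cram\'er--Rao inequality, which holds in any dimension and also applies outside reinforcement learning.
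\end{abstract}

\section{Introduction}

The value of a treatment strategy or a recommendation policy is usually estimated from recorded trajectories, each of which belongs to a person. \citet{balle} gave the first algorithms that do this under differential privacy (DP), by perturbing first-visit Monte Carlo estimates. They left open the design of private temporal-difference (TD) methods, and noted that they could not obtain dimension-independent bounds. Later work supplied private gradient TD algorithms \citep{xie,zhao} and private algorithms for control \citep{vietri,qiao}. These results give rates of convergence, but they do not say which estimator is best for a given problem. Without privacy that question has an exact answer. The Fisher information determines the smallest asymptotic error on each instance \citep{vdv}, and in the tabular case batch TD attains it while Monte Carlo in general does not \citep{cheikhi}.

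In this paper we give the corresponding answer under privacy. With $m$ trajectories and Gaussian privacy parameter $\mu$, the local minimax mean squared error is
\begin{equation}\label{eq:main}
(1+o(1)) \, \inf_{\psi} \left\{ \frac{\Var(\psi)}{m} + \frac{S(\psi)^2}{m^2\mu^2} \right\} \enspace.
\end{equation}
Here $\psi$ ranges over the bounded influence functions of the target, and $S(\psi)^2$ is the least total variance of a Gaussian noise that masks a change in the value of $\psi$. The formula holds whenever $m\mu \to \infty$, whether the sampling error dominates, the privacy error dominates, or the two are comparable. Its lower bound applies to all private algorithms, and its upper bound is attained without knowledge of the instance.

We prove \eqref{eq:main} in two settings. In regular parametric models, which include finite Markov decision processes (MDPs), the optimal algorithm clips the score of each trajectory. For scalar targets it also gives the shortest confidence intervals. With linear function approximation and otherwise unknown dynamics, the optimal algorithm is a TD method that skips any update which could push a user's total contribution out of a fixed set.

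To our knowledge, \eqref{eq:main} is also new for classical parametric families. \citet{smith} showed that the non-private constant is attainable when privacy is weak enough. When privacy affects the leading term, general results have lost constant or logarithmic factors. This is so for simple tests \citep{canonne}, one-parameter exponential families \citep{mcmillan}, scalar functionals \citep{asi}, and minimax rates in higher dimension \citep{cai}.

Sec.~\ref{sec:background} introduces the privacy notions and the two settings, and Sec.~\ref{sec:algs} describes the algorithms. Their privacy is established in Sec.~\ref{sec:priv}. The optimality theorems are stated in Sec.~\ref{sec:util} and proved in the appendices. Sec.~\ref{sec:example} solves a chain example, and Sec.~\ref{sec:conclusion} discusses related techniques and limitations.

\section{Background}\label{sec:background}

\subsection{Differential Privacy}

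A dataset is a tuple $X = (x_1,\ldots,x_m) \in \cX^m$ of trajectories. Two datasets are neighbours, written $X \simeq X'$, if they differ in at most one trajectory. Let $G$ be the standard normal distribution function. An algorithm $A$ is \emph{$\mu$-Gaussian DP}, or $\mu$-GDP \citep{dong}, if for all $X \simeq X'$ and all events $\Omega$,
\begin{equation}\label{eq:gdp}
\P[A(X) \in \Omega] \leq G\left(G^{-1}(\P[A(X') \in \Omega]) + \mu\right) \enspace.
\end{equation}
We call $A$ \emph{$\mu$-concentrated} if for all $X \simeq X'$ and $\alpha > 1$ the R\'enyi divergence of order $\alpha$ between $A(X)$ and $A(X')$ is at most $\alpha\mu^2/2$. This is $(\mu^2/2)$-zCDP in the sense of \citet{bun}. These two papers show that a $\mu$-GDP algorithm is $\mu$-concentrated, and that a $\mu$-concentrated algorithm is $(\varepsilon,\delta)$-DP with $\varepsilon = \mu^2/2 + \mu\sqrt{2\ln(1/\delta)}$. The last property means that $\P[A(X) \in \Omega] \leq e^{\varepsilon}\P[A(X') \in \Omega] + \delta$.

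\subsection{Policy Evaluation}\label{sec:pe}

For the utility analysis the trajectories are i.i.d. For a random vector, $\Var$ denotes the trace of its covariance matrix.

\paragraph{Parametric models.}
Let $\Theta$ be a $k$-dimensional smooth manifold, and let $(p_\theta)_{\theta \in \Theta}$ be positive densities on $\cX$. Local statements refer to a fixed chart. Write $\ell_\theta = \nabla \ln p_\theta$ for the score and $I_\theta = \E_\theta[\ell_\theta\ell_\theta^\top]$ for the Fisher information. The model is \emph{regular} if:
\begin{itemize}
\item[(R1)] $p_\theta(x)$ is $C^1$ in $\theta$ for each $x$, the map $\theta \mapsto p_\theta \in L_1$ is $C^2$, and $I_\theta$ is finite and continuous;
\item[(R2)] for some bounded vector statistic $b$, the map $\theta \mapsto \E_\theta b$ is an immersion and a homeomorphism onto its image.
\end{itemize}
The target is a $C^2$ map $f : \Theta \to \R^d$ with Jacobian $J_\theta$. For bounded measurable $\psi$, let $D_\theta\psi = \E_\theta[\psi\ell_\theta^\top]$ be the Jacobian of $\theta \mapsto \E_\theta\psi$. The set $\Psi_\theta$ of \emph{influence functions} consists of the bounded $\psi : \cX \to \R^d$ with $\E_\theta\psi = 0$ and $D_\theta\psi = J_\theta$.

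The main example has finitely many states. Each state $s$ has a finite set of possible outcomes $z = (r,s')$, where $r$ is a reward and $s'$ is a state or termination. Trajectories begin in a dummy state whose outcome is the initial state. Every state is reachable and can reach termination. A \emph{kernel} assigns a positive probability $P(z|s)$ to every possible outcome.

\begin{lemma}\label{lem:finite}
Every embedded smooth submanifold of the set of kernels is a regular model.
\end{lemma}

Trajectories here may have unbounded length. The target may be the discounted value function with fixed weights on the states, or its least-squares approximation by features. Taking state--action pairs as states, it may also be the value of another policy, or the optimal value function where the optimal actions are unique.

\paragraph{Linear value functions.}
Let $\states$ be a compact metric space, and let $\cX$ consist of the trajectories $(s_1,r_1,\ldots,s_H,r_H,s_{H+1})$ with rewards in $[0,1]$. Write $h_t = (s_1,r_1,\ldots,s_t)$ for the history. The feature vector $\phi_t \in \R^d$ is a given continuous function of $(t,s_t)$, with $\phi_{H+1} = 0$. For a discount $\gamma \in [0,1]$, the TD error of a weight vector $w$ is
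\[
e_t(w) = r_t - \Delta_t^\top w \enspace, \qquad \text{where } \Delta_t = \phi_t - \gamma\phi_{t+1} \enspace.
\]
The model $\Plin$ consists of all laws $P$ on $\cX$ such that $\E\sum_t\phi_t\phi_t^\top$ is invertible and, for some $w = w(P)$, the Bellman equations $\E[e_t(w) \mid h_t] = 0$ hold for all $t$. Nothing else is assumed about the dynamics. The target is $w(P)$. Since the return $F_t = \sum_{j \geq t}\gamma^{j-t}r_j$ has conditional mean $\phi_t^\top w$,
\begin{equation}\label{eq:mc}
w(P) = \left(\E\textstyle\sum_t\phi_t\phi_t^\top\right)^{-1}\E\textstyle\sum_t\phi_tF_t \enspace.
\end{equation}

We call $P$ \emph{nondegenerate} if, for almost every $h_t$, the conditional law of $(r_t,s_{t+1})$ has full support and the conditional variance of $e_t(w(P))$ is at least a fixed positive constant. The set $\Psi_P$ consists of the bounded $\psi : \cX \to \R^d$ that satisfy
\begin{equation}\label{eq:tdsum}
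\psi = \sum_t W_t(h_t)\,e_t(w(P)) \ \text{ almost surely} \enspace, \qquad \E\sum_t W_t\Delta_t^\top = I \enspace,
\end{equation}
for some bounded \emph{eligibility vectors} $W_t$.

\section{Optimal Private Algorithms}\label{sec:algs}

For a bounded set $K \subset \R^d$ define the sensitivity $S(K) \geq 0$ by
\begin{equation}\label{eq:S}
S(K)^2 = \min\left\{\Tr\Lambda \; : \; (y-y')(y-y')^\top \preceq \Lambda \text{ for all } y,y' \in K\right\} \enspace,
\end{equation}
and put $S(\psi) = S(\psi(\cX))$. It lies between the diameter of $K$ and $\sqrt{d}$ times the diameter. Since the constraint is jointly convex in $y-y'$ and $\Lambda$, passing to the closed convex hull of $K$ does not change it.

Let $\Lambda_\psi$ attain the minimum for $\psi$. To \emph{release} $\psi$ on $n$ trajectories is to publish
\[
\frac1n\sum_{i=1}^n\psi(x_i) + \eta \enspace, \qquad \eta \sim \cN\left(0, \Lambda_\psi/(n\mu)^2\right) \enspace.
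\]
The variance of this release is $\Var(\psi)/n + S(\psi)^2/(n\mu)^2$. Our benchmark is the smallest such variance for an influence function:
\[
R_m(\theta,\mu) = \inf_{\psi \in \Psi_\theta}\left\{\frac{\Var_\theta(\psi)}{m} + \frac{S(\psi)^2}{m^2\mu^2}\right\} \enspace.
\]
We define $R_m(P,\mu)$ in the same way from $\Psi_P$. Throughout the paper,
\[
\tau = \frac{1}{m\mu^2} \enspace, \qquad \xi = \sqrt{\frac{1+\tau}{m}} \enspace.
\]
Thus $\tau$ measures the strength of privacy, and $\xi$ is the order of the optimal error.

The two algorithms share some conventions. They first replace $\mu$ by $\min\{\mu,m^{-3/8}\}$, and compute $\tau$ and $\xi$ from this value. A \emph{preliminary release} uses the next $m_0 = \lceil m\xi^{1/4}\rceil$ trajectories and is rounded to multiples of $\xi$. The final output is projected onto the ball of radius $1/\xi$ around the origin. If a step is undefined, the output is $0$.

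\subsection{Algorithm DP-CS}

In a parametric model the best influence function is a clipped score.

\begin{lemma}\label{lem:structure}
In a regular model the infimum defining $R_m(\theta,\mu)$ is attained by $\psi(x) = \mathrm{Proj}_K(Q\,\ell_\theta(x))$, for some matrix $Q$ and some compact convex set $K$ with $S(K) = S(\psi)$.
\end{lemma}

In a finite MDP, $Q\ell_\theta(x)$ is a sum of one-step terms with conditional mean zero, as in TD. Privacy changes the matrix $Q$ and clips the sum once per trajectory. DP-CS computes this function at a rough private estimate of $\theta$, and uses it for one correction step.

\begin{algorithm}[h]
\caption{DP-CS}
\KwIn{$X$, $\mu$, the model, the target $f$}
Let $\tilde b$ be a preliminary release of the statistic $b$ from (R2)\;
Choose $\tilde\theta$ with $\norm{\E_{\tilde\theta}b - \tilde b} \leq \inf_\theta\norm{\E_\theta b - \tilde b} + \xi$\;
Let $\psi \in \Psi_{\tilde\theta}$ attain $R_m(\tilde\theta,\mu)$\;
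Return $f(\tilde\theta)$ plus a release of $\psi$ on the remaining trajectories\;
\end{algorithm}

\subsection{Algorithm DP-BTD}

Clipping a sum of TD updates changes its mean, and DP-CS uses the model to account for this. Without a model, we bound the sum by deciding whether to make each update \emph{before} seeing its TD error.

A \emph{rule} consists of continuous functions $U_t(h_t) \in \R^d$ and a polytope $K$ containing $0$, which serves as the budget of each user. Given weights $\tilde w$ and a trajectory, start from $M_0 = 0$. Set $a_t = 1$ if $M_{t-1} + U_te_t(\tilde w) \in K$ for every value of $(r_t,s_{t+1})$, and $a_t = 0$ otherwise. Then define
\begin{equation}\label{eq:budget}
M_t = M_{t-1} + a_tU_te_t(\tilde w) \enspace, \qquad M = M_H \enspace, \qquad \Gamma = \sum_t a_tU_t\Delta_t^\top \enspace.
\end{equation}
Every trajectory has $M \in K$. Because $a_tU_t$ is a function of $h_t$, every $P \in \Plin$ satisfies
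\begin{equation}\label{eq:unbiased}
\E M = (\E\Gamma)\,(w(P) - \tilde w) \enspace.
\end{equation}

Enumerate the rules in which $K$ has rational vertices and $U$ belongs to a fixed countable set that is dense in the supremum norm. Let $\mathcal{L}$ contain those whose index, $\sup\norm{U_t}$ and $\max_{y \in K}\norm{y}$ are all at most $\ln(1/\xi)$. The budgeted TD algorithm DP-BTD selects a rule privately and makes one batch TD update to a Monte Carlo estimate.

\begin{algorithm}[h]
\caption{DP-BTD}
\KwIn{$X$, $\mu$, the features, $\gamma$}
Compute $\tilde w$ from \eqref{eq:mc}, using a preliminary release of $(\sum_t\phi_t\phi_t^\top, \sum_t\phi_tF_t)$\;
Obtain $(\tilde\Gamma,\tilde\Sigma)$ for all rules in $\mathcal{L}$ by one preliminary release of the stacked statistics $(\Gamma,MM^\top)$\;
Among the rules with $\norm{\tilde\Gamma - I} \leq 1/2$, choose one minimizing $\Tr(\tilde\Gamma^{-1}\tilde\Sigma\tilde\Gamma^{-\top}) + \tau S(\tilde\Gamma^{-1}K)^2$\;
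Return $\tilde w$ plus a release of $\tilde\Gamma^{-1}M$ on the remaining trajectories\;
\end{algorithm}

\section{Privacy Analysis}\label{sec:priv}

The privacy guarantee makes no assumption on how the data were generated.

\begin{theorem}
DP-CS and DP-BTD are $\mu$-GDP.
\end{theorem}
\begin{proof}
The trajectory in which two neighbours differ enters at most one release. Earlier releases have the same law under both datasets, so we condition on them. The mean of the affected release moves by $y/n$ with $yy^\top \preceq \Lambda_\psi$. Its two laws are therefore Gaussians with a common covariance at Mahalanobis distance at most $\mu$, and they satisfy \eqref{eq:gdp} by the Neyman--Pearson lemma. All later steps are post-processing. The function $u \mapsto G(G^{-1}(u)+\mu)$ is concave, so Jensen's inequality removes the conditioning.
\end{proof}

\section{Utility Analysis}\label{sec:util}

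We begin with a finite-sample inequality. For a $d \times k$ matrix $B$ and $\tau \geq 0$, define
\[
|B|_{\theta,\tau}^2 = \inf\left\{\Var_\theta(\psi) + \tau S(\psi)^2 \; : \; \psi \text{ bounded}, \ D_\theta\psi = B\right\} \enspace,
\]
so that $R_m(\theta,\mu) = |J_\theta|^2_{\theta,\tau}/m$.

\begin{theorem}[Private Cram\'er--Rao inequality]\label{thm:cr}
There is a universal constant $C_0$ with the following property. In a regular model, let $A$ be a $\mu$-concentrated algorithm with $\mu \leq 1$ and $\E_\theta\norm{A}^2 < \infty$. Let $B = \E_\theta[A\sum_i\ell_\theta(x_i)^\top]$. Then
\[
\Var_\theta(A) \geq \frac{|B|^2_{\theta,\tau}}{(1+C_0\mu)\,m} \enspace.
\]
\end{theorem}

For bounded $A$, the matrix $B$ is the Jacobian of $\theta \mapsto \E_\theta A$. A single release attains the bound up to the factor $1 + C_0\mu$. This factor does not depend on the sample size, the dimension, the number of states or the length of the trajectories.

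From now on $m \to \infty$, and $\mu = \mu_m$ is any sequence with $m\mu \to \infty$. Group privacy shows that this condition is necessary for consistency. We also fix radii $\omega_m \to 0$ with $\omega_m/\xi \to \infty$. As in the classical theory, the error is maximized over a shrinking neighbourhood, which excludes estimators that simply guess one instance.

\subsection{Optimality of DP-CS}

Fix a regular model and a point $\theta_0$ with $J_{\theta_0} \neq 0$. Write $\Theta_m = \{\theta : \norm{\theta-\theta_0} \leq \omega_m\}$.

\begin{theorem}\label{thm:cs}
Every sequence of $\mu$-concentrated algorithms satisfies
\[
\sup_{\theta \in \Theta_m}\E_\theta\norm{A - f(\theta)}^2 \geq (1-o(1))\,R_m(\theta_0,\mu) \enspace.
\]
For DP-CS the left side is $(1+o(1))\,R_m(\theta_0,\mu)$.
\end{theorem}

Since $\Var(\psi) \leq S(\psi)^2/2$, the benchmark is at least $1+2\tau$ times the non-private bound $\Tr(J_{\theta_0}I_{\theta_0}^{-1}J_{\theta_0}^\top)/m$. Their ratio tends to one when $\tau \to 0$ (Lemma~\ref{lem:norm}). Hence privacy is asymptotically free exactly when $m\mu^2 \to \infty$.

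For a scalar target, such as the difference between the values of two policies, DP-CS is optimal at every confidence level.

\begin{theorem}\label{thm:ci}
Let $d = 1$ and $\sigma^2 = R_m(\theta_0,\mu)$. The error of DP-CS divided by $\sigma$ converges in law to $\cN(0,1)$, uniformly over $\Theta_m$. For every sequence of $\mu$-GDP algorithms and every $z > 0$,
\[
\limsup_{m \to \infty}\ \inf_{\theta \in \Theta_m}\P_\theta\left[\,|A - f(\theta)| \leq z\sigma\,\right] \leq 2G(z) - 1 \enspace.
\]
\end{theorem}

Under $(\varepsilon,\delta)$-DP we obtain optimality up to a factor that depends only on $\delta$.

\begin{corollary}\label{cor:approx}
Let $\varepsilon \leq 1$, $\delta = o(\varepsilon)$ and $\mu = \varepsilon/\sqrt{8\ln(1/\delta)}$. For large $m$, DP-CS is $(\varepsilon,\delta)$-DP. Its maximal mean squared error over $\Theta_m$ is at most $(192+o(1))\ln(1/\delta)$ times that of any $(\varepsilon,\delta)$-DP algorithm.
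\end{corollary}

\subsection{Optimality of DP-BTD}

The model $\Plin$ is infinite-dimensional, and DP-BTD never estimates its dynamics. It still attains the optimal constant among all private algorithms.

\begin{theorem}\label{thm:td}
Let $P_0 \in \Plin$ be nondegenerate, and let $\mathcal{P}_m$ be the set of $P \in \Plin$ within total variation distance $\omega_m$ of $P_0$. Every sequence of $\mu$-concentrated algorithms satisfies
\[
\sup_{P \in \mathcal{P}_m}\E_P\norm{A - w(P)}^2 \geq (1-o(1))\,R_m(P_0,\mu) \enspace.
\]
For DP-BTD the left side is $(1+o(1))\,R_m(P_0,\mu)$.
\end{theorem}

\section{An Example}\label{sec:example}

We evaluate the benchmark on the chain used by \citet{balle}, with all trajectories started at the left end. There are $N$ non-terminal states. In state $i$ the agent stays with probability $p_i$ and otherwise advances, and the final transition pays $1$. The target is the value of the first state,
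\[
V = \gamma^{N-1}\prod_{i=1}^N\frac{1-p_i}{1-\gamma p_i} \enspace, \qquad 0 < \gamma < 1 \enspace.
\]
All the $p_i$ are unknown, and we consider the instance $p_1 = \cdots = p_N = p$.

If the agent stays $n_i$ times in state $i$, the score for $p_i$ is $(n_i - \E n_i)/p$. The non-private bound is then $\sigma_0^2/m$, with $\sigma_0^2 = V^2Np(1-\gamma)^2/(1-\gamma p)^2$. Let $Z$ be the standardized length of the trajectory. Summing the $N$ constraints $D_\theta\psi = J_\theta$ gives $\E[\psi Z] = -\sigma_0$, which is the constraint of the submodel where all $p_i$ are equal. By Lemma~\ref{lem:structure}, the optimum under this one constraint is a multiple of $[Z]_a^b$, the value of $Z$ clipped to some interval $[a,b]$. By symmetry it satisfies all $N$ constraints. Therefore
\[
R_m = \frac{\sigma_0^2}{m}\,\min_{a<b}\frac{\Var([Z]_a^b) + \tau(b-a)^2}{\Cov(Z,[Z]_a^b)^2} \enspace.
\]

The constraint forces $S(\psi) \geq 2\sigma_0/\E|Z|$, with equality for a centred multiple of $\one_{Z>0}$. Under strong privacy ($\tau \to \infty$) the optimal error is thus asymptotic to $4\sigma_0^2/(m\mu\,\E|Z|)^2$. For long chains this is close to $2\pi\sigma_0^2/(m\mu)^2$.

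Neither standard estimator gives this error by adding noise. The influence function of batch TD is $-\sigma_0Z$, which has infinite sensitivity. The Monte Carlo return has sensitivity $\gamma^{N-1} = V((1-\gamma p)/(1-p))^N$, so it needs a noise variance larger than the optimum by a factor exponential in $N$. For $N = 40$, $p = 0.5$ and $\gamma = 0.99$, the normal approximation to $\E|Z|$ puts this factor at about $45$.

\section{Conclusion}\label{sec:conclusion}

We have identified the exact asymptotic error of private policy evaluation, and shown that a TD method attains it under linear function approximation. Several ingredients come from earlier work. Clipped scores solve the bounded-influence problems of \citet{hampel} and \citet{krasker}. The connection between robustness and privacy is due to \citet{dworklei}, and was developed for influence functions by \citet{chaudhuri} and \citet{avella}. \citet{canonne} proved that clipped likelihood ratios give private tests that are optimal up to constants. \citet{nikolov} optimized Gaussian noise as in \eqref{eq:S}, and used a $\chi^2$ argument to bound the variance of unbiased private mean estimators. Theorem~\ref{thm:cr} applies such an argument to the H\'ajek projection of an arbitrary estimator, so that one function $\psi$ accounts for both the sampling error and the privacy error. \citet{steinberger} developed an exact efficiency theory for local privacy. Without privacy, the optimal eligibility vectors in \eqref{eq:tdsum} are the optimal instruments of \citet{chamberlain}. The skipping rule in \eqref{eq:budget} resembles the individual privacy filters of \citet{feldman}.

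Apart from Theorem~\ref{thm:cr}, our optimality results are asymptotic, with $o(1)$ terms that depend on the instance. We give no bounds on running time. Theorem~\ref{thm:td} concerns the model defined by the Bellman equations alone, and further knowledge, such as the Markov property, may allow a smaller error. Exact constants under pure and $(\varepsilon,\delta)$-DP remain open.

\appendix

\section{Properties of the Benchmark}\label{ap:bench}

In the appendices, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ may depend on the model and the instance, but not on $m$ or $\mu$.

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
We have $p_\theta(x) = \prod_tP_\theta(z_t|s_t)$. Locally in $\theta$ the factors are bounded below. Hence derivatives of order $j \leq 2$ are at most $C|x|^jp_\theta(x)$, and the length $|x|$ has uniformly geometric tails. The series for these derivatives and for $I_\theta$ converge locally uniformly, which gives (R1).

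For (R2), let $b_{s,z}(x)$ indicate that $x$ visits $s$ and that its first visit has outcome $z$. Then $P_\theta(z|s) = \E_\theta b_{s,z}/\sum_{z'}\E_\theta b_{s,z'}$, so $\theta \mapsto \E_\theta b$ has a smooth left inverse.
\end{proof}

The sensitivity $S(\psi)$ is a seminorm, because $(y+y')(y+y')^\top \preceq yy^\top/\lambda + y'y'^\top/(1-\lambda)$ for $0 < \lambda < 1$. Subtracting one value of $\psi$ makes $\sup\norm{\psi} \leq S(\psi)$. So (R1) gives, for $\theta,\theta'$ near $\theta_0$,
\begin{equation}\label{eq:smooth}
|\Var_\theta\psi - \Var_{\theta'}\psi| \leq CS(\psi)^2\norm{\theta-\theta'} \enspace, \qquad
\norm{D_\theta\psi - D_{\theta'}\psi}_F \leq CS(\psi)\norm{\theta-\theta'} \enspace.
\end{equation}

\begin{lemma}\label{lem:norm}
In a regular model $|\cdot|_{\theta,\tau}$ is a norm, and the following hold uniformly over $B \neq 0$:
\begin{itemize}
\item[(a)] $|B|_{\theta,\tau}^2 \asymp (1+\tau)\norm{B}_F^2$, uniformly over $\theta$ near $\theta_0$ and $\tau \geq 0$;
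\item[(b)] $|B|^2_{\theta,\tau}/\Tr(BI_{\theta_0}^{-1}B^\top) \to 1$ as $(\theta,\tau) \to (\theta_0,0)$;
\item[(c)] $|B|_{\theta,\tau}/|B|_{\theta_0,\tau} \to 1$ as $\theta \to \theta_0$, uniformly over $\tau \geq 0$.
\end{itemize}
\end{lemma}
\begin{proof}
By (R2) the matrix $D_\theta b$ is injective. Thus $I_\theta$ is invertible and $\psi = B(D_\theta b)^\dagger b$ is feasible, which gives the upper bound in (a). Projecting any feasible $\psi$ onto the span of the score gives
\[
S(\psi)^2 \geq \Var_\theta\psi \geq \Tr(BI_\theta^{-1}B^\top) \enspace.
\]
This proves the lower bounds in (a) and (b). A quotient of a seminorm is a seminorm, and by (a) it is a norm.

For the upper bound in (b), let $g = \ell_{\theta_0}\one\{\norm{\ell_{\theta_0}} \leq L\}$ and use $\psi = B(D_\theta g)^{-1}g$. For fixed $L$, both $D_\theta g$ and $\Cov_\theta g$ are continuous in $\theta$, and $S(g) < \infty$. At $\theta_0$ both matrices tend to $I_{\theta_0}$ as $L \to \infty$.

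By (b) it suffices to prove (c) for $\tau \geq \tau_0$, with $\tau_0 > 0$ fixed. Let $D_\theta\psi = B$ and $\rho^2 = \Var_\theta\psi + \tau S(\psi)^2$, so that $S(\psi) \leq \rho/\sqrt\tau$. By \eqref{eq:smooth} and (a),
\[
|B|_{\theta',\tau} \leq |D_{\theta'}\psi|_{\theta',\tau} + |B - D_{\theta'}\psi|_{\theta',\tau}
\leq \rho\sqrt{1 + C\norm{\theta-\theta'}/\tau_0} + C\rho\sqrt{1+1/\tau_0}\,\norm{\theta-\theta'} \enspace.
\]
Take the infimum over $\psi$, and then exchange $\theta$ and $\theta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We drop the subscript $\theta$. Adding a constant to $\psi$ changes neither $D\psi$ nor $S(\psi)$. Hence $|B|^2_\tau$ is the infimum of $\E\norm{\psi}^2 + \tau S(\psi)^2$ subject to $D\psi = B$, and minimizers are centred.

By the parallelogram law and convexity of $S^2$, a minimizing sequence for $B = J$ is Cauchy in $L_2$. Along a subsequence it converges almost surely, and its matrices $\Lambda$ converge. On the exceptional null set, give the limit one of the values it takes elsewhere. This produces a minimizer $\psi$.

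Let $2Q$ be a subgradient of $|\cdot|_\tau^2$ at $J$. Every bounded $\psi'$ satisfies
\[
\E\norm{\psi'}^2 + \tau S(\psi')^2 \geq |D\psi'|_\tau^2 \geq |J|_\tau^2 + 2\,\E\langle Q\ell,\psi'-\psi\rangle \enspace.
\]
Therefore $\psi$ minimizes, without constraints,
\begin{equation}\label{eq:lagrange}
\E\norm{\psi' - Q\ell}^2 + \tau S(\psi')^2 \enspace.
\end{equation}
Let $K$ be the closed convex hull of the range of $\psi$. Replacing $\psi$ by $\mathrm{Proj}_K(Q\ell)$ does not increase $S$, and it strictly decreases the first term unless the two functions agree almost surely. So they agree almost surely and have the same sensitivity $S(K)$.
\end{proof}

\paragraph{Reduction to $\mu \leq m^{-3/8}$.}
We may treat separately the values of $m$ for which $\mu > m^{-3/8}$. Along these $\tau \to 0$, both before and after the algorithms reduce $\mu$. By Lemma~\ref{lem:norm}(b) the reduction changes $R_m$ by a factor $1+o(1)$, and $mR_m \to \Tr\Sigma_0$, where $\Sigma_0 = J_{\theta_0}I_{\theta_0}^{-1}J_{\theta_0}^\top$.

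The lower bounds of Theorems~\ref{thm:cs} and~\ref{thm:ci} then follow from the classical local asymptotic minimax theorem \citep[Lemma~7.6 and Theorem~8.11]{vdv}. Under (R1), with $I_{\theta_0}$ invertible and $\sqrt{m}\,\omega_m \to \infty$, it states that all estimators and all nondecreasing $g \geq 0$ satisfy
\[
\liminf_m\sup_{\theta \in \Theta_m}\E_\theta\,g\left(\sqrt m\norm{A - f(\theta)}\right) \geq \E\,g\left(\norm{\cN(0,\Sigma_0)}\right) \enspace.
\]
We use it with $g(u) = u^2$ and $g(u) = \one_{u>z}$.

In the proofs of those two theorems we therefore assume $\mu \leq m^{-3/8}$, that is, $\tau \geq m^{-1/4}$. By Lemma~\ref{lem:norm}(a), an optimal $\psi$ at any point near $\theta_0$ has $S(\psi)^2 \leq C(1+1/\tau)$. If $\tau \leq 1$, then $\xi^2 \leq 2/m$ and $1/\tau \leq C\xi^{-1/2}$. In all cases,
\begin{equation}\label{eq:size}
R_m \asymp \xi^2 \enspace, \qquad S(\psi) = O(\xi^{-1/4}) \enspace, \qquad \norm{Q}_F = O(1+\tau) \enspace.
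\end{equation}
The last bound follows from the subgradient inequality and Lemma~\ref{lem:norm}(a).

\section{Lower Bounds on the Mean Squared Error}

\begin{lemma}\label{lem:three}
Let $p,q,r$ be densities whose pairwise R\'enyi divergences of each order $\alpha > 1$ are at most $\alpha\mu^2/2$, where $\mu \leq 1$. Then $\int(p-q)^2/r \leq \mu^2(1+C_0\mu)$ for a universal constant $C_0$.
\end{lemma}
\begin{proof}
Put $L = p/q$ and $L' = q/r$. By Cauchy--Schwarz,
\[
\int\frac{(p-q)^2}{r} = \E_q[(L-1)^2L'] \leq \E_q(L-1)^2 + \sqrt{\E_q(L-1)^4\;\E_q(L'-1)^2} \enspace.
\]
The first term is at most $e^{\mu^2}-1$. Since $\E_qL' \geq 1$ and $\E_qL'^2 \leq e^{3\mu^2}$, we have $\E_q(L'-1)^2 \leq e^{3\mu^2}-1$. With $Y = |\ln L|$ and $\alpha = 4+1/\mu$, we have $(L-1)^4 \leq Y^4e^{4Y} \leq 24\mu^4e^{\alpha Y}$. Finally,
\[
\E_qe^{\alpha Y} \leq \E_qL^\alpha + \E_qL^{-\alpha} \leq 2e^{\alpha(\alpha+1)\mu^2/2} \leq 2e^{15} \enspace.
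\]
So the square root is at most a universal constant times $\mu^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cr}]
Truncating the output preserves privacy, and both sides of the inequality are continuous under $L_2$ limits. So we may assume that $A$ is bounded. Let $X^{i,x}$ be $X$ with its $i$th trajectory replaced by $x$, and define
\[
a(X) = \E[A \mid X] \enspace, \quad \Sigma = \E_\theta\Cov(A \mid X) \enspace, \quad \psi_i(x) = \E_\theta\,a(X^{i,x}) \enspace, \quad \psi = \sum_{i=1}^m\psi_i \enspace.
\]
Then $D_\theta\psi = B$. After centring, the variables $\psi_i(x_i)$ are projections of $a(X)$ onto mutually orthogonal subspaces. Hence
\begin{equation}\label{eq:sampling}
\Var_\theta a(X) \geq \sum_i\Var_\theta\psi_i \geq \frac{\Var_\theta\psi}{m} \enspace.
\end{equation}

Fix $u \in \R^d$ and $x,x' \in \cX$. The datasets $X^{i,x}$, $X^{i,x'}$ and $X$ are pairwise neighbours. Let $p,q,r$ be their output densities, and put $\kappa = \mu^2(1+C_0\mu)$. By Cauchy--Schwarz and Lemma~\ref{lem:three},
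\begin{equation}\label{eq:hcr}
\left\langle u, a(X^{i,x}) - a(X^{i,x'})\right\rangle^2
= \left(\int\langle u,y-a(X)\rangle\,(p-q)(y)\right)^2
\leq \kappa\,u^\top\Cov(A \mid X)\,u \enspace.
\end{equation}
Averaging over $X$ and summing over $i$ gives $\langle u,\psi(x)-\psi(x')\rangle^2 \leq m^2\kappa\,u^\top\Sigma u$. Thus $m^2\kappa\Sigma$ is feasible in \eqref{eq:S}, and $\Tr\Sigma \geq S(\psi)^2/(m^2\kappa)$. Together with \eqref{eq:sampling},
\[
\Var_\theta A = \Var_\theta a(X) + \Tr\Sigma \geq \frac{\Var_\theta\psi + \tau S(\psi)^2}{(1+C_0\mu)\,m} \enspace. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cs}]
Projecting the output onto a ball of radius $C\omega_m$ that contains $f(\Theta_m)$ does not increase the error, so we may assume it lies in this ball. We may also assume that the maximal error $\mathcal{E}$ is at most $R_m(\theta_0,\mu) = O(\xi^2)$.

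Let $B_\theta$ be the Jacobian of $\E_\theta A$. Let $\pi$ be a fixed smooth probability density with compact support, rescaled to lie in $\Theta_m$, so that $\int\norm{\nabla\pi} = O(1/\omega_m)$. Integration by parts gives
\[
\int(B_\theta - J_\theta)\,\pi = -\int\left(\E_\theta A - f(\theta)\right)\nabla\pi^\top = O(\xi/\omega_m) \enspace.
\]
Hence $\bar B = \int B_\theta\pi$ tends to $J_{\theta_0}$. By Theorem~\ref{thm:cr}, Lemma~\ref{lem:norm}(c) and Jensen's inequality,
\[
\mathcal{E} \geq \int\Var_\theta(A)\,\pi \geq \frac{1-o(1)}{m}\int|B_\theta|^2_{\theta_0,\tau}\,\pi \geq \frac{1-o(1)}{m}\,|\bar B|^2_{\theta_0,\tau} \enspace.
\]
By Lemma~\ref{lem:norm}(a), the right side is $(1-o(1))R_m(\theta_0,\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Privacy follows from the conversion in Sec.~\ref{sec:background} once $\delta \leq 1/e$. Also $R_m(\theta_0,\mu) \leq 8\ln(1/\delta)R_m(\theta_0,\varepsilon)$. By Theorem~\ref{thm:cs}, it suffices to prove the lower bound $(1/24-o(1))R_m(\theta_0,\varepsilon)$ for $(\varepsilon,\delta)$-DP algorithms.

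In this proof compute $\tau$ and $\xi$ from $\varepsilon$. Decrease $\omega_m$ so that $\delta\omega_m/\varepsilon = o(\xi)$ while still $\omega_m/\xi \to \infty$, and project the output as above. We have
\[
|p-r| \leq (e^\varepsilon-1)r + (p-e^\varepsilon r)_+ + (e^{-\varepsilon}r-p)_+ \enspace,
\]
and each of the last two terms has mass at most $\delta$. The same holds for $q$. Since $8(e^\varepsilon-1)^2 \leq 24\varepsilon^2$, inequality \eqref{eq:hcr} holds with right side $24\varepsilon^2u^\top\Cov(A \mid X)u + C\delta^2\omega_m^2\norm{u}^2$. The proof of Theorem~\ref{thm:cr} then gives $\Var_\theta A \geq |B_\theta|^2_{\theta,\tau}/(24m) - o(\xi^2)$. The averaging argument above completes the proof.
\end{proof}

\section{Utility Analysis of DP-CS}\label{ap:cs}

\begin{lemma}\label{lem:pilot}
Suppose the dimension and diameter of a statistic are at most a fixed power of $\ln(1/\xi)$. Then its preliminary release is within $\xi^{2/3}$ of its mean, except with probability $o(\xi^4)$, uniformly over the law of the trajectories.
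\end{lemma}
\begin{proof}
We have $(1/m_0 + 1/(m_0\mu)^2)^{1/2} \leq \xi m/m_0 \leq \xi^{3/4}$. Apply Hoeffding's inequality and the Gaussian tail bound to each coordinate. Rounding adds at most $\xi$ per coordinate.
\end{proof}

Outputs have norm at most $1/\xi$, so these exceptional events add $o(\xi^2)$ to the mean squared error of either algorithm. For large $m$ the final projection does not increase the error. The final release uses $(1-o(1))m$ trajectories.

\begin{proof}[Proof of the claims about DP-CS in Theorems~\ref{thm:cs} and~\ref{thm:ci}]
Take any sequence $\theta = \theta_m \to \theta_0$, and condition on a value of $\tilde b$ with $\norm{\tilde b - \E_\theta b} \leq \xi^{2/3}$. Then $\norm{\E_{\tilde\theta}b - \E_\theta b} \leq 3\xi^{2/3}$. By (R2), $\tilde\theta \to \theta_0$ and $\norm{\tilde\theta-\theta} = O(\xi^{2/3})$.

The function $\theta' \mapsto f(\tilde\theta) + \E_{\theta'}\psi - f(\theta')$ and its derivative vanish at $\tilde\theta$. By \eqref{eq:smooth} and \eqref{eq:size}, the bias is therefore $O(\xi^{-1/4}\xi^{4/3}) = o(\xi)$. The same two displays give $|\Var_\theta\psi - \Var_{\tilde\theta}\psi| = O(\xi^{1/6})$. So the variance of the final release is $(1+o(1))R_m(\tilde\theta,\mu)$. By Lemma~\ref{lem:norm} and continuity of $J_\theta$, this equals $(1+o(1))R_m(\theta_0,\mu)$.

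The centred release is a Gaussian plus independent summands of size $O(S(\psi)/m) = o(\xi)$. For $d = 1$, Lindeberg's theorem gives the normal limit.
\end{proof}

\section{Lower Bound for Confidence Intervals}

We find a direction in the model along which no private test is more powerful than the optimal release. The proof uses the description of private tests by \citet{awan}, and an auxiliary Gaussian variable as in the shift inequalities of \citet{barthe}.

Let $\psi = \mathrm{Proj}_K(v^\top\ell_{\theta_0})$ be optimal at $\theta_0$, with $K = [k_-,k_+]$ and $S = k_+-k_- > 0$. By \eqref{eq:lagrange}, the endpoints minimize
\[
\E(v^\top\ell_{\theta_0}-k_+)_+^2 + \E(k_--v^\top\ell_{\theta_0})_+^2 + \tau(k_+-k_-)^2 \enspace.
\]
Differentiating shows that the positive and negative parts of $v^\top\ell_{\theta_0} - \psi$ both have mean $\tau S$. In particular,
\[
J_{\theta_0}v = \E[\psi\,v^\top\ell_{\theta_0}] = \Var\psi + \tau S^2 = m\sigma^2 \enspace.
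\]
Fix $L > 0$, and put $\theta_y = \theta_0 + yv/(m\sigma)$ for $|y| \leq L$. By \eqref{eq:size}, $\norm{\theta_y-\theta_0} = O(\xi)$. Hence $\theta_y \in \Theta_m$ for large $m$, and $f(\theta_y) = f(\theta_0) + y\sigma + o(\sigma)$.

\begin{lemma}\label{lem:np}
Let $A$ be $\mu$-GDP and $\pi(y) = \P_{\theta_y}[A \in \Omega]$. Uniformly over $A$, $\Omega$ and $-L \leq y \leq y' \leq L$,
\[
\pi(y') \leq G\left(G^{-1}(\pi(y)) + y'-y\right) + o(1) \enspace.
\]
\end{lemma}
\begin{proof}
Write $\P[A \in \Omega \mid X] = G(u(X))$. By \eqref{eq:gdp}, $u$ changes by at most $\mu$ between neighbours. If $u$ is infinite anywhere then $\pi$ is constant, so assume that it is finite. All expectations below are under $\theta_y$. With $\varphi_i(x) = \E\,G(u(X^{i,x}))$, we have
\[
\pi'(y) = \frac{1}{m\sigma}\sum_i\int\varphi_i\;v^\top\nabla p_{\theta_y} \enspace.
\]
Decompose $v^\top\nabla p_{\theta_y} = (\psi - \E\psi)\,p_{\theta_y} + \nu_y$. The function $\nu_y$ has integral zero and $\norm{\nu_0}_1 = 2\tau S$. By (R1), $\norm{\nu_y-\nu_0}_1 = O((1+\tau+S)\xi)$.

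The three numbers $u(X^{i,x})$, $u(X^{i,x'})$ and $u(X)$ are within $\mu$ of each other, and $|G''| \leq 1$. So the range of $\varphi_i$ has length at most $\mu(\E\,G'(u)+\mu)$. Put $\beta = \mu\tau S/\sigma = S/(m\mu\sigma) \leq 1$. The contribution of $\nu_y$ to $\pi'(y)$ is at most
\[
\frac{\norm{\nu_y}_1}{2\sigma}\,\mu\left(\E\,G'(u)+\mu\right) = \beta\,\E\,G'(u) + O(\mu(1+\tau+S)) = \beta\,\E\,G'(u) + o(1) \enspace.
\]
Here we used $\mu\tau = 1/(m\mu) \to 0$ and $\mu S = O(m^{-1/4})$.

Let $\zeta \sim \cN(0,1)$ be independent of $X$, and let $E$ be the event $\zeta \geq -u(X)$. Then $\P[E \mid X] = G(u)$ and $\E[\zeta\one_E \mid X] = G'(u)$. Therefore
\[
\pi'(y) \leq \E[Z\one_E] + o(1) \enspace, \qquad \text{where } Z = \frac{1}{m\sigma}\sum_i(\psi(x_i)-\E\psi) + \beta\zeta \enspace.
\]
As in Appendix~\ref{ap:cs}, $Z$ has variance $1+o(1)$ and converges in law to $\cN(0,1)$, uniformly in $y$. Hence $\E(Z-c)_+ - \E(\zeta-c)_+ \to 0$ uniformly in $c$. Taking $c = -G^{-1}(\pi(y))$ gives
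\[
\pi'(y) \leq c\,\pi(y) + \E(Z-c)_+ + o(1) = G'\left(G^{-1}(\pi(y))\right) + o(1) \enspace.
\]
Let $\bar\pi$ be $\pi$ clipped to $[\eta,1-\eta]$, for a fixed $\eta > 0$. Then $G^{-1}(\bar\pi)$ has derivative at most $1+o(1)$ almost everywhere. Integrate from $y$ to $y'$ and let $\eta \to 0$, using the uniform continuity of $(q,s) \mapsto G(G^{-1}(q)+s)$ on $[0,1] \times [0,2L]$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ci}]
Let $T = (A - f(\theta_0))/\sigma$ and $\pi_c(y) = \P_{\theta_y}[T > c]$. Fix $z < z' < L$. For large $m$, the event $|A - f(\theta_y)| \leq z\sigma$ implies $y-z' < T \leq y+z'$. Its probability, integrated over $|y| \leq L$, is thus at most
\[
\int_{-L}^L\left[\pi_{y-z'}(y) - \pi_{y+z'}(y)\right]dy
\leq 2z' + \int_{-L+z'}^{L-z'}\left[\pi_c(c+z') - \pi_c(c-z')\right]dc \enspace.
\]
By Lemma~\ref{lem:np}, the last integrand is at most $\max_s[G(s+2z')-G(s)] + o(1) = 2G(z')-1+o(1)$. Divide by $2L$, and let $m \to \infty$, then $L \to \infty$, and finally $z' \to z$.
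\end{proof}

\section{Utility Analysis of DP-BTD}

We prove Theorem~\ref{thm:td}. Expectations are under $P_0$ unless stated otherwise. Write $w_0 = w(P_0)$, $e_t = e_t(w_0)$, $\sigma_t^2 = \E[e_t^2 \mid h_t]$ and $\bar\Delta_t = \E[\Delta_t \mid h_t]$, and define the bounded function
\[
\ell = \sum_te_t\bar\Delta_t/\sigma_t^2 \enspace.
\]
The matrix $\E\ell\ell^\top$ is invertible. Indeed, if $u^\top\bar\Delta_t = 0$ almost surely for all $t$, backward induction gives $u^\top\phi_t = 0$ for all $t$, so $u = 0$.

For $\psi = \sum_tW_te_t$ we have $\E\psi\ell^\top = \E\sum_tW_t\Delta_t^\top$. The constraint in \eqref{eq:tdsum} therefore reads $\E\psi\ell^\top = I$. The function $\psi_0 = (\E\ell\ell^\top)^{-1}\ell$ belongs to $\Psi_{P_0}$, and has the least variance among all functions satisfying this constraint.

For $\lambda \in [0,1]$ put
\[
c(\lambda) = \inf_{\psi \in \Psi_{P_0}}\left\{(1-\lambda)\Var\psi + \lambda S(\psi)^2\right\} \geq \Var\psi_0 > 0 \enspace.
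\]
Then $R_m(P_0,\mu) = \xi^2c(\tau/(1+\tau))$. As an infimum of affine functions, $c$ is concave and upper semicontinuous, and hence continuous on $[0,1]$. In particular, reducing $\mu$ to $m^{-3/8}$ changes $R_m$ by a factor $1+o(1)$. Passing to subsequences, we may assume that $\tau/(1+\tau) \to \lambda$.

\paragraph{Lower bound.}
We approximate $\Plin$ by regular submodels. Let $\mathcal{H} \subset L_2(P_0)$ be the closed subspace of sums $\sum_tW_t(h_t)e_t$ with scalar square-integrable $W_t$. The projection of $g$ onto $\mathcal{H}$ is $\sum_te_t\E[ge_t \mid h_t]/\sigma_t^2$, which is bounded when $g$ is. So there are linearly independent bounded functions $g^1,g^2,\ldots$ whose span is dense in the space of centred functions orthogonal to $\mathcal{H}$.

Fix $n$ and let $g = (g^1,\ldots,g^n)$. Define $g_0 = \E[g \mid h_1]$ and $g_t = \E[g \mid h_{t+1}] - \E[g \mid h_t]$ for $1 \leq t \leq H$. Orthogonality to $\mathcal{H}$ gives $\E[g_te_t \mid h_t] = 0$. For $(w,\nu)$ near $(w_0,0)$, consider the density with respect to $P_0$ given by
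\[
(1+\nu^\top g_0)\prod_{t=1}^H\left(1+\nu^\top g_t+\kappa_te_t\right) \enspace, \qquad
\kappa_t = -\frac{\E[(1+\nu^\top g_t)\,e_t(w) \mid h_t]}{\E[e_t\,e_t(w) \mid h_t]} \enspace.
\]
The denominators are bounded below by nondegeneracy. So the factors are positive and smooth in $(w,\nu)$, with uniformly bounded derivatives. Each factor has conditional mean one, and $\kappa_t$ makes the conditional mean of $e_t(w)$ vanish under the new law. This law therefore belongs to $\Plin$ and has weight vector $w$.

The score at $(w_0,0)$ is $(\ell,g)$, which is bounded and has an invertible covariance. On a small ball the family is thus regular, with this score as the statistic $b$. The parameters within $\omega_m/C$ of $(w_0,0)$ give laws in $\mathcal{P}_m$. Theorem~\ref{thm:cs} yields the lower bound $(c_n(\lambda)-o(1))\xi^2$. Here $c_n \leq c$ is the continuous function defined like $c$, with the infimum taken over bounded centred $\psi$ such that $\E\psi\ell^\top = I$ and $\E\psi g^j = 0$ for $j \leq n$.

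It remains to show that $\sup_nc_n(\lambda) = c(\lambda)$. For $\lambda = 0$ both sides equal $\Var\psi_0$. For $\lambda > 0$, take $\psi_n$ whose objective is within $1/n$ of $c_n(\lambda)$. The pairs $(\psi_n,\Lambda_{\psi_n})$ are bounded. By weak compactness and Mazur's lemma, convex combinations of their tails converge in $L_2$ and almost surely. The constraint in \eqref{eq:S} and the objective are convex in the pair. After a change on a null set, the limit $\psi$ is therefore bounded and has objective at most $\sup_nc_n(\lambda)$. It is centred and orthogonal to every $g^j$, so it equals $\sum_tW_te_t$ with the bounded vectors $W_t = \E[\psi e_t \mid h_t]/\sigma_t^2$. Since $\E\psi\ell^\top = I$, it belongs to $\Psi_{P_0}$.

\paragraph{Upper bound.}
Take any sequence $P = P_m \in \mathcal{P}_m$, and condition on preliminary releases that are within $\xi^{2/3}$ of their means, as in Lemma~\ref{lem:pilot}. By \eqref{eq:mc}, $w(P) \to w_0$ and $\norm{\tilde w - w(P)} = O(\xi^{2/3})$. By \eqref{eq:unbiased}, the bias of the final estimate is
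\[
\tilde\Gamma^{-1}\left(\E_P\Gamma - \tilde\Gamma\right)(w(P)-\tilde w) = O(\xi^{4/3}) \enspace.
\]
Let $\hat c$ be the minimum value of the selection criterion. The variance of the final release is at most $(1+o(1))(\hat c+o(1))/m$. It therefore suffices to show that an admissible rule exists and that $\limsup\hat c/(1+\tau) \leq c(\lambda)$.

Fix $\psi = \sum_tW_te_t \in \Psi_{P_0}$ and a small $\eta > 0$. Constants may now depend on $\psi$, but not on $\eta$. Let $K_0$ be the closed convex hull of the range of $\psi$. The partial sums $\sum_{j \leq t}W_je_j = \E[\psi \mid h_{t+1}]$ lie in $K_0$ almost surely, and $0 \in K_0$. By full support and continuity of $e_t$, for almost every $h_t$ we have
\begin{equation}\label{eq:safe}
\sum_{j<t}W_je_j + W_te_t \in K_0 \quad\text{for every value of } (r_t,s_{t+1}) \enspace.
\end{equation}

Choose a rational polytope $K$ that contains the $\eta$-neighbourhood of $K_0$ and lies in its $2\eta$-neighbourhood. Then $S(K) \leq S(\psi)+C\eta$. Let $\eta' > 0$. Since continuous functions are dense in $L_2$, there is an enumerated $U$ with $\sup\norm{U_t} \leq \sup\norm{W_t}+1$ such that $\max_t\norm{U_t-W_t} \leq \eta'$ outside an event of $P_0$-probability at most $\eta$. Enlarge this event by the null set on which \eqref{eq:safe} or \eqref{eq:tdsum} fails.

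Outside this event, once $\norm{\tilde w-w_0} \leq \eta'$, we have $\norm{U_te_t(\tilde w)-W_te_t} \leq C\eta'$ for every value of $(r_t,s_{t+1})$. Take $\eta'$ small enough. Induction on $t$ using \eqref{eq:safe} then shows that the rule $(U,K)$ skips no update, and that $M$ and $\Gamma$ are within $\eta$ of $\psi$ and $\sum_tW_t\Delta_t^\top$.

These statistics are bounded uniformly in $\eta$, and $P \to P_0$ in total variation. So for large $m$ the rule belongs to $\mathcal{L}$ and has $\norm{\tilde\Gamma-I} \leq C\eta$ and $\norm{\tilde\Sigma-\E\psi\psi^\top} \leq C\eta$. In particular it is admissible. Using $S(\tilde\Gamma^{-1}K) \leq \norm{\tilde\Gamma^{-1}}S(K)$, we get
\[
\limsup_m\frac{\hat c}{1+\tau} \leq (1-\lambda)\Var\psi + \lambda S(\psi)^2 + C\eta \enspace.
\]
Let $\eta \to 0$ and take the infimum over $\psi$. \qed

\end{document}
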